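# How Closely Must Controllers Agree on the Model? Tight Bounds for the Common Information Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the common information approach to decentralized stochastic control, every controller runs its own copy of a fictitious coordinator. The copies agree because they are computed from one model. We determine what is lost when each controller holds its own model, within total variation distance $\delta$ of the true one, and the controllers share a random seed but cannot compare models beforehand. Consider finite systems with partial history sharing, $n\ge2$ controllers, horizon $T$, total cost in $[0,1]$, and at most $e^{\ell}$ joint prescriptions per step, where $\ell\ge200n$. Up to absolute constants, the worst-case loss of the best design method is
$$\min\{1,\;T^{3/4}\sqrt{n\ell\delta}\}.$$
For systems without common information it is $\min\{1,\sqrt{T\ell\delta}\}$. A single controller loses at most $2\delta$. The lower bounds hold for every method, with unlimited computation, on systems whose individual action sets have bounded size. An entropy-regularized coordinator attains the general upper bound. For delayed sharing with binary observations, the tolerable model error can be exponentially small in the delay.

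**Index Terms.** Decentralized Control, Common Information, Model Mismatch, Lower Bounds, Team Theory

## I. Introduction

A centralized controller does not need an exact model. If its model predicts the cost of every strategy to within $\delta$, then optimizing for that model loses at most $2\delta$, however many states and actions there are.

Nayyar, Mahajan and Teneketzis [1] showed that a decentralized problem with partial history sharing is equivalent to a centralized one. A coordinator observes the common information and selects *prescriptions*, which tell each controller how to act on its local data. The coordinator faces a partially observable Markov decision process (POMDP), and this yields a structural result and a dynamic program [1, Theorems 2 and 3]. No physical coordinator is needed, because each controller can reproduce its decisions [1, Proposition 3].

That last step requires the controllers to hold exactly the same model. Controllers that are calibrated separately will not. Can the equivalence be improved so that the robustness of a POMDP carries over as well? If it cannot, is the very large space of prescriptions to blame, and would another method do better?

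Two lines of work bear on these questions. The first is in control. Robustness to an incorrect model is studied in [2], and approximate versions of the common information approach in [3], [4]. There, one approximation is used to design the whole system. Decision makers with different probabilistic models appear in [5], [6], where the subjects are equilibrium and consensus.

The second line is in theoretical computer science. Ghazi et al. [7] bound the communication needed by two parties who hold slightly different versions of their task. Replicable algorithms [8] use a shared seed to return the same output on independent samples. The guarantees in [9] for Markov decision processes grow with the number of state–action pairs, which for a coordinator can be exponential in both $T$ and $\ell$.

The closest lower bounds are of two kinds. Banihashem et al. [10] prove one for replicable estimation problems posed round by round. Our controllers instead receive their entire models in advance, and a single error budget covers all steps. Fleming and Yoshida [11] and Yoshida and Zhang [12] show that changing one constraint can force an approximation algorithm to change many variables, and [12] obtains linear bounds from locally testable codes. We use codes for the same purpose. To our knowledge, the loss of a dynamic team with differing models has not been determined before.

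### A. Disagreement in a Static Team Problem

Let $X\in\{0,1\}$ with $\mathbb P(X=1)=p$. Two controllers choose bits without observing anything. The cost is $1$ if their bits differ, $1/2$ if the bits agree but differ from $X$, and $0$ otherwise. Each controller knows $p$ only to within $\delta$.

Suppose each applies a deterministic rule to its estimate. If some two estimates at distance at most $\delta$ produce different bits, the loss is at least $3/4$. Otherwise both rules are the same constant, and the loss is $1/2$ at $p=0$ or $p=1$. So the worst-case loss is at least $1/2$ for every $\delta>0$.

A shared seed helps, as in the randomized rounding of [8]. Let both controllers compare their estimates with one threshold, uniform on $[\frac12-w,\frac12+w]$. They disagree with probability at most $\delta/w$. When they agree they lose at most $w+\delta$. Taking $w=\sqrt\delta$ gives a loss of order $\sqrt\delta$. We therefore allow a shared seed throughout.

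### B. Contributions of the Paper

We establish two results. Theorem 1 is a lower bound of order $\min\{1,T^{3/4}\sqrt{n\ell\delta}\}$ on the worst-case loss of every design method, for $n\ge2$ and $\ell\ge200n$. Theorem 2 gives a matching upper bound for every finite system with partial history sharing. Both theorems also cover systems without common information, where the order is $\min\{1,\sqrt{T\ell\delta}\}$.

Several tools are borrowed. The lower bound uses expander codes [13], a closure operation familiar from proof complexity [14], and exchangeable pairs [15]. The upper bound uses exponential weighting [16], regularized dynamic programming [17], and coupling by exponential clocks [18]. Prescriptions are sampled with a shared seed in [19]. Our martingale estimate is a variant of the $\sqrt T$ bound on the variation of a bounded martingale [20].

### C. Notation

We write $[m]=\{1,\dots,m\}$ and $x_{1:t}=(x_1,\dots,x_t)$. All system variables take finitely many values, and an absent variable is treated as having one value. All maps are measurable. $\mathrm{TV}$ denotes total variation distance.

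### D. Organization

Section II states the problem. Section III proves the lower bound and applies it to standard information structures. Section IV gives the matching design rule, and Section V concludes. Three technical proofs are in the appendices.

## II. Problem Formulation

### A. Basic Model

*1) The system.* We use the model of [1, Sections II-A and IV-B]. At time $t\in[T]$ the state is $X_t$. Controller $i\in[n]$ has a local observation $Y^i_t$ and a local memory $M^i_t$. All controllers see a common observation $Y^{com}_t$ and a shared memory that is never erased.

After acting, each controller sends part of its local data, $Z^i_t$, to the shared memory and keeps part of the rest. Both choices follow a fixed protocol. The new common data at time $t$ are $O_t=(Z^{1:n}_{t-1},Y^{com}_t)$, and
$$U^i_t=g^i_t(Y^i_t,M^i_t,O_{1:t}).$$
The total cost is $L=\sum_{t=1}^T l_t(X_t,U^{1:n}_t)+l_{T+1}(X_{T+1})$. We assume that $L\in[0,1]$ on every trajectory. The terminal cost amounts to one more step in which no controller has a choice.

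A *system* $\mathcal S$ consists of the alphabets, protocols and cost functions. It has *no common information* if every $O_t$ has only one value.

*2) Prescriptions.* A joint prescription at time $t$ consists of one map $\mathcal Y^i_t\times\mathcal M^i_t\to\mathcal U^i_t$ for each controller. Let $\mathcal G_t$ be the set of joint prescriptions. The *prescription length* of $\mathcal S$ is
$$\max_t\ln|\mathcal G_t|=\max_t\sum_{i=1}^n|\mathcal Y^i_t|\,|\mathcal M^i_t|\ln|\mathcal U^i_t|.$$

*3) Models.* A *model* $P$ specifies the law of $X_1$, the transition kernels and the observation kernels. Under a strategy $g=(g^1,\dots,g^n)$ it gives a law $P^g$ on trajectories and an expected cost $J_P(g)$. Put $J^*_P=\min_gJ_P(g)$ and
$$\operatorname{dist}(P,P')=\max_g\mathrm{TV}(P^g,P'^g).$$
In particular, $|J_P(g)-J_{P'}(g)|\le\operatorname{dist}(P,P')$ for every $g$.

### B. The Optimization Problem

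A *design rule* consists of a random seed $R$, independent of the plant, and a map $(P^i,R)\mapsto g^i(P^i,R)$ for each controller. The rule may depend on $\mathcal S$ and $\delta$. Its *loss* is
$$\sup\Big\{\mathbb E\,J_P\big(g^1(P^1,R),\dots,g^n(P^n,R)\big)-J_P^*\Big\},$$
where the supremum is over all $P,P^1,\dots,P^n$ with $\operatorname{dist}(P,P^i)\le\delta$ for every $i$.

**Problem 1.** Determine $\Lambda(\mathcal S,\delta)$, the infimum of the loss over all design rules.

If all controllers were given the same incorrect model, they would lose at most $2\delta$. Any larger loss is caused by disagreement.

## III. Main Result: The Lower Bound

The construction has four stages.

1. For a single decision maker, find two very close reward tables on which any good rule often acts differently.
2. Construct parity checks that tie together the entries of a prescription.
3. Combine the two into a tradeoff between optimality and agreement for a pair of controllers.
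4. Assemble many pairs into one system.

### Stage 1: Close tables that force different actions

Let $B=B_{1:T}$ be independent and uniform on a finite set $\mathcal B$. A *plan* $a$ chooses a sign $a_t(b_{1:t})\in\{\pm1\}$ at each time, and $a(b)$ denotes the resulting sequence. A *node* at level $t$ is a pair $(b_{1:t},u_{1:t-1})\in\mathcal B^t\times\{\pm1\}^{t-1}$. A *table* $\theta$ assigns a number in $[-1,1]$ to each node. Define the gains
$$G_\theta(b,u)=\frac1T\sum_{t=1}^T\theta(b_{1:t},u_{1:t-1})\,u_t,\qquad G_\theta(a)=\mathbb E_B\,G_\theta(B,a(B)).$$
Put $G^*_\theta=\max_aG_\theta(a)$ and $\|\theta-\theta'\|=\max_{b,u}|G_\theta(b,u)-G_{\theta'}(b,u)|$.

A *hard pair of radius $r$* is a pair $(\theta,\theta')$ of identically distributed random tables, independent of $B$, such that:

- **(H1)** $\|\theta-\theta'\|\le r$ always.
- **(H2)** $\mathbb E\,G^*_\theta\ge\frac12$.
- **(H3)** Every map $\theta\mapsto a^\theta$ from tables to plans satisfies
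$$\mathbb P\big(a^\theta(B)\ne a^{\theta'}(B)\big)\ge\tfrac12\,\mathbb E\,G_\theta(a^\theta)-\tfrac1{16}.$$

**Lemma 1.** *If $|\mathcal B|=1$, there is a hard pair of radius $2/T$. If $|\mathcal B|=256T^2$, there is a hard pair of radius $12\,T^{-3/2}$.*

*Proof.* See Appendix A. ∎

In the second pair, entries are perturbed by about $1/T$. The chances of a changed action add up over the $T$ steps, while the changes in gain cancel like the steps of a random walk. This is the source of the exponent $3/4$.

### Stage 2: Parity checks

A *check* is a subset of $[m]$. A word $x\in\{\pm1\}^m$ *violates* the check $\chi$ if $\prod_{j\in\chi}x_j=-1$. Let $\beta=2^{-32}$.

**Lemma 2.** *Let $m$ be a positive multiple of $32$. There is a list of $m/2$ checks of size $32$, with every $j\in[m]$ in exactly $16$ of them, that has the following properties.*

*(a) There is a set $I\subset[m]$ of size $m/2$ such that every assignment of signs to $I$ extends to a word that violates no check.*

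*(b) Each set $S$ of checks can be assigned a set $\overline S\subset[m]$ with $|\overline S|\le|S|/\beta$ so that the following holds. If $x$ violates only checks in $S$, $x'$ violates only checks in $S'$, and $x,x'$ differ in at most $\beta m$ positions, then all those positions lie in $\overline S\cup\overline{S'}$.*

*Proof.* See Appendix B. ∎

### Stage 3: A writer and an auditor

Draw a check $\chi$ uniformly, and then a *type* $Y$ uniformly from $\chi$, independently of $B$. There are $16m$ equally likely pairs $(Y,\chi)$, and $Y$ is uniform on $[m]$. Two controllers both see $B_{1:t}$ at time $t$.

- The *writer* also sees $Y$ and chooses a sign. Its strategy is a family of plans $\mathbf a=(a_j)_{j\in[m]}$.
- The *auditor* also sees $\chi$ and assigns signs with product $1$ to the $32$ members of $\chi$. Its strategy is denoted by $z$.

The pair *errs* if, at some time, the writer's sign differs from the sign that the auditor assigns to $Y$. Let $\operatorname{err}(\mathbf a,z)$ be the probability of this event. Two writer strategies that both match the auditor must match each other, so
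$$\mathbb P\big(a_Y(B)\ne a'_Y(B)\big)\le\operatorname{err}(\mathbf a,z)+\operatorname{err}(\mathbf a',z).\tag{1}$$

Given $B$, the writer's prescription at each time is a word in $\{\pm1\}^m$. Let $S(\mathbf a,B)$ be the set of checks violated by at least one of these $T$ words. Each such check contains a type on which the pair errs. Hence
$$\mathbb E|S(\mathbf a,B)|\le16m\operatorname{err}(\mathbf a,z).\tag{2}$$

A *book* $\Theta=(\Theta_j)_{j\in I}$ is a family of tables. The writer's regret is
$$\operatorname{reg}_\Theta(\mathbf a)=\frac1{|I|}\sum_{j\in I}\big(G^*_{\Theta_j}-G_{\Theta_j}(a_j)\big)\ge0.$$

**Proposition 1.** *Suppose a hard pair of radius $r$ exists, and let $K\ge1$ be an integer. There is a random pair of books $(\Theta,\Theta^+)$ that differ in at most one table, and there by at most $r/K$ in $\|\cdot\|$, with the following property. For all maps $\mathbf a(\cdot)$ and $z(\cdot)$ from books to strategies,*
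$$\mathbb E\operatorname{reg}_\Theta(\mathbf a(\Theta))+\frac{130K}{\beta}\,\mathcal E\ \ge\ \frac3{16},\tag{3}$$
*where $\mathcal E=\mathbb E\big[\operatorname{err}(\mathbf a(\Theta),z(\Theta))+\operatorname{err}(\mathbf a(\Theta^+),z(\Theta))\big]$.*

*Proof.* Draw independent hard pairs $(\theta_j,\theta'_j)$, $j\in I$, with a common law, and an independent uniform $j^*\in I$. Let $\Theta^0=(\theta_j)_{j\in I}$. For $1\le k\le K$, obtain $\Theta^k$ from $\Theta^0$ by replacing the table at $j^*$ with
$$(1-k/K)\,\theta_{j^*}+(k/K)\,\theta'_{j^*}.$$
Independently, set $k=0$ with probability $\frac12$, and otherwise draw $k$ uniformly from $\{0,\dots,K-1\}$. Put $(\Theta,\Theta^+)=(\Theta^k,\Theta^{k+1})$. Gains are linear in the table, so the bound $r/K$ follows from (H1).

Write $\mathbf a^k=\mathbf a(\Theta^k)$ and $F=\{j\in[m]:a^0_j(B)\ne a^K_j(B)\}$. We bound $\mathbb P(j^*\in F)$ from both sides.

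Each value of $k$ has probability at least $1/(2K)$. Summing (1) along the chain $\Theta^0,\dots,\Theta^K$ therefore gives $\mathbb E|F|/m\le2K\mathcal E$. By Markov's inequality, $\mathbb P(|F|>\beta m)\le2K\mathcal E/\beta$.

Let $S^0=S(\mathbf a^0,B)$ and $S^K=S(\mathbf a^K,B)$. If $|F|\le\beta m$, then Lemma 2(b), applied at each time, gives $F\subset\overline{S^0}\cup\overline{S^K}$. Since $\mathbb P(k=0)\ge\frac12$, inequality (2) gives $\mathbb E|S^0|\le32m\mathcal E$. The index $j^*$ is independent of $(\Theta^0,B)$, so
$$\mathbb P\big(j^*\in\overline{S^0}\big)\le\frac2m\cdot\frac{32m\mathcal E}{\beta}=\frac{64\mathcal E}\beta .$$
The same bound holds for $S^K$, because $(\Theta^K,j^*)$ and $(\Theta^0,j^*)$ have the same law. Thus
$$\mathbb P(j^*\in F)\le(2K+128)\mathcal E/\beta\le130K\mathcal E/\beta .$$

For the other side, condition on $j^*$ and the tables at all other indices, and apply (H3). Averaging and using (H2),
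$$\mathbb P(j^*\in F)\ge\tfrac12\Big(\tfrac12-\mathbb E\operatorname{reg}_{\Theta^0}(\mathbf a^0)\Big)-\tfrac1{16}\ge\tfrac3{16}-\mathbb E\operatorname{reg}_\Theta(\mathbf a(\Theta)).$$
The last step again uses $\mathbb P(k=0)\ge\frac12$. ∎

### Stage 4: The system

Let $n\ge2$ and $\ell\ge200n$. Put $q=\lfloor n/2\rfloor$ and $m=32\lfloor\ell/(384q)\rfloor$. Then $q\ge n/3$ and $\ell/24\le qm\le\ell/12$. We define two systems by the following parameters, where $r$ is the radius from Lemma 1.

| System | Number of labels $q'$ | Size of $\mathcal B$ | Radius $r$ |
|---|---|---|---|
| $\mathcal S_1$ | $q$ | $256T^2$ | $12T^{-3/2}$ |
| $\mathcal S_0$ | $1$ | $1$ | $2/T$ |

There are $q$ writer–auditor pairs. If $n$ is odd, the remaining controller has a single action. Nature draws independently a type and check $(Y_i,\chi_i)$ for each pair, a uniform *label* $A\in[q']$, and the signals $B_t$. At time $t$, writer $i$ observes $Y_i$, auditor $i$ observes $\chi_i$, and the common observation is $(A,B_t)$. Nothing else is shared, and local memories are empty.

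Thus $\mathcal S_0$ has no common information. Both systems have prescription length $q\,(m+31m/2)\ln2\le12qm\le\ell$.

For $t\le T$, the state records all draws and actions so far. The final state $X_{T+1}\in\{0,1\}$ is the total cost. We vary only the last transition kernel.

Call $(i,\alpha)\in[q]\times[q']$ a *cell*. Given $\lambda\in(0,\frac14]$ and a book $\Theta^{i,\alpha}$ for each cell, let $X_{T+1}=1$ with conditional probability
$$\frac14+\frac12\mathbf 1\{\text{some pair errs}\}-\frac\lambda q\sum_{i:\,Y_i\in I}G_{\Theta^{i,A}_{Y_i}}\big(B,U^{(i)}\big),\tag{4}$$
where $U^{(i)}$ is the action sequence of writer $i$.

A control strategy consists of a writer strategy $\mathbf a^{i,\alpha}$ and an auditor strategy $z^{i,\alpha}$ for each cell. By Lemma 2(a), any plans for the types in $I$ can be completed to strategies that never err. Hence
$$J_P(g)-J^*_P=\frac12\,\mathbb P(\text{some pair errs})+\frac{\lambda}{2qq'}\sum_{i,\alpha}\operatorname{reg}_{\Theta^{i,\alpha}}(\mathbf a^{i,\alpha}).\tag{5}$$

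**Theorem 1 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. For all $n\ge2$, $T\ge1$, $\ell\ge200n$ and $\delta>0$,*
$$\Lambda(\mathcal S_1,\delta)\ge c\min\{1,T^{3/4}\sqrt{n\ell\delta}\},\qquad\Lambda(\mathcal S_0,\delta)\ge c\min\{1,\sqrt{T\ell\delta}\}.$$
*The two systems do not depend on $\delta$. Each has $n$ controllers, horizon $T$, prescription length at most $\ell$, and at most $2^{31}$ actions per controller.*

*Proof.* Suppose a design rule has loss at most $\varepsilon$. We may assume $0<\varepsilon\le1/64$. Set
$$\lambda=16\varepsilon,\qquad K=\Big\lceil\frac{\lambda r}{qq'm\delta}\Big\rceil .$$
For each cell, draw independently a pair of books from Proposition 1. Let $P$ be the model that uses the first book of every cell. Let $P^{i,\alpha}$ be the same model, except that cell $(i,\alpha)$ uses its second book.

This replacement changes the table of one type $j$. It changes (4) by at most $\lambda r/(qK)$, and only on the event $\{A=\alpha,\,Y_i=j\}$. That event has probability $1/(q'm)$ under every strategy. So $\operatorname{dist}(P,P^{i,\alpha})\le\delta$.

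In both experiments below, the true model is $P$.

First, give $P$ to every controller. By (5), the expected regret averaged over cells is at most $2\varepsilon/\lambda=\frac18$. The expected error probability averaged over cells is at most $2\varepsilon$.

Second, fix a shift $\sigma\in[q]$, and read pair indices modulo $q$. For each label $\alpha$, give writer $\alpha+\sigma$ the model $P^{\alpha+\sigma,\alpha}$. These writers are distinct because $q'\le q$. Give $P$ to all other controllers. Conditionally on $A=\alpha$, the probability that some pair errs is at least the probability that pair $\alpha+\sigma$ errs. Now apply (5) and average over $\sigma$. When the writer of cell $(i,\alpha)$ holds $P^{i,\alpha}$ and its auditor holds $P$, the expected error probability, averaged over cells, is at most $2\varepsilon$.

Apply (3) to each cell, conditionally on the seed and the books of the other cells. Averaging gives
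$$\frac18+\frac{130K}\beta\cdot4\varepsilon\ge\frac3{16}.$$
So $K\varepsilon\ge c_1$, where $c_1=\beta/8320$. Since $K\le1+16\varepsilon r/(qq'm\delta)$, we get
$$\varepsilon\ge\frac{c_1}2\qquad\text{or}\qquad\varepsilon^2\ge\frac{c_1\,qq'm\,\delta}{32\,r}\ge\frac{c_1\,q'\ell\,\delta}{768\,r}.$$
Substituting the values of $q'$ and $r$ proves both bounds. ∎

*Remark 1.* The theorem also holds if controllers recall all their own observations and actions. In these systems, given the strategy, those data are functions of the current local observation and the common information.

### A. Special Cases: Delayed, Periodic and Control Sharing

These information structures are defined in [1, Section II-B].

**Corollary 1.** *Let $s\ge5$. For each of delayed sharing with delay $s$, periodic sharing with period $s$, and control sharing, there is a system $\mathcal S$ with two controllers, horizon $s$, binary observations and action sets of bounded size such that, for all $\delta>0$,*
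$$\Lambda(\mathcal S,\delta)\ge c\min\{1,\sqrt{2^s\delta}\}.$$
*Here $c>0$ is an absolute constant.*

*Proof.* Take the construction of $\mathcal S_0$ with one pair, one decision step and $m=2^s$. Reveal the type to the writer, and the index of the check to the auditor, one bit per step over $s$ steps. Make the action sets singletons before time $s$. Under all three protocols, the shared memory carries no information up to time $s$. The proof of Theorem 1 then applies with $q=q'=1$ and $r=2$. ∎

So a small constant loss can require $\delta=O(2^{-s})$. If the two controllers held the same model, a small constant $\delta$ would suffice.

## IV. A Matching Design Rule

We now show that a randomized version of the coordinator of [1] attains the lower bound.

### Stage 1: The coordinator's tree

Append a final observation $O_{T+1}\in\{0,1\}$ that equals $1$ with probability $L$, given the trajectory. Let $\mathcal H_t$ be the set of histories $h=(o_1,\gamma_1,\dots,\gamma_{t-1},o_t)$ with $\gamma_k\in\mathcal G_k$. Put $\mathcal H=\bigcup_{t\le T}\mathcal H_t$, and call the elements of $\mathcal H_{T+1}$ *leaves*.

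A model determines the probability $\mu(h)$ of observing $o_{1:t}$ when the prescriptions $\gamma_{1:t-1}$ are applied. For every $\gamma$,
$$\sum_o\mu(h\gamma o)=\mu(h).\tag{6}$$

A coordination strategy $d$ assigns a prescription to each $h\in\mathcal H$. Write $h\sim d$ if every prescription in $h$ is the one that $d$ assigns to the preceding history. By [1, Proposition 3], coordination strategies and control strategies generate the same trajectories. Under $d$, a leaf $h\sim d$ has probability $\mu(h)$, and the expected cost is the probability that $O_{T+1}=1$.

Define
$$\rho_\mu(d,d')=1-\sum_{\text{leaves }h\sim d,\ h\sim d'}\mu(h).$$
This is the probability that play under $d$ reaches a history at which $d'$ would choose differently. It is symmetric. It also satisfies the triangle inequality, by a union bound for play under the middle strategy.

### Stage 2: A regularized dynamic program

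Suppose the prescription length is at most $\ell$, where $\ell\ge1$. Fix $\tau>0$ with $\tau T\ell\le1$. For a distribution $p$ on $\mathcal G_t$, let
$$\kappa(p)=\sum_\gamma p(\gamma)\ln\big(|\mathcal G_t|\,p(\gamma)\big)\in[0,\ell].$$
Set $V(h)=o_{T+1}\mu(h)$ at the leaves, and recursively
$$V(h\gamma)=\sum_oV(h\gamma o),\qquad V(h)=\min_p\Big\{\sum_\gamma p(\gamma)V(h\gamma)+\tau\mu(h)\kappa(p)\Big\}.\tag{7}$$
If $\mu(h)>0$, the minimizer is
$$p_h(\gamma)\propto\exp\Big(-\frac{V(h\gamma)}{\tau\mu(h)}\Big).\tag{8}$$
If $\mu(h)=0$, let $p_h$ be uniform.

The seed consists of independent unit exponential variables $R_{t,\gamma}$. At $h\in\mathcal H_t$, the *regularized coordinator* chooses
$$d_\mu(h)=\arg\min_\gamma R_{t,\gamma}/p_h(\gamma),$$
which has law $p_h$. The total $\sum_{o_1}V(o_1)$ equals its expected cost plus a nonnegative penalty. Using the point masses of an optimal strategy in (7) bounds that total by $J^*_P+\tau T\ell$. Therefore
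$$\mathbb E\,J_P(d_\mu)\le J^*_P+\tau T\ell.\tag{9}$$

This rule keeps the structure found in [1]. Let $\Pi_t$ be the coordinator's belief on $(X_t,Y^{1:n}_t,M^{1:n}_t)$. By the POMDP property of the coordinated system and backward induction, $V(h\gamma)/\mu(h)$ equals the conditional expected past cost plus $Q_t(\Pi_t,\gamma)$, where
$$Q_t(\pi,\gamma)=\mathbb E\big[l_t+V_{t+1}(\Pi_{t+1})\mid\pi,\gamma\big],\qquad V_t(\pi)=-\tau\ln\Big(\frac1{|\mathcal G_t|}\sum_\gamma e^{-Q_t(\pi,\gamma)/\tau}\Big).$$
At $t=T$, the continuation term is $l_{T+1}(X_{T+1})$. The past cost cancels in (8), so $p_h$ depends on $h$ only through $t$ and $\Pi_t$. On histories of probability zero, we give $\Pi_t$ a special value.

### Stage 3: Agreement between copies

**Proposition 2.** *If $\mu_0$ and $\mu_1$ come from models at distance at most $\delta$, and both regularized coordinators use the same seed, then*
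$$\mathbb E\,\rho_{\mu_0}(d_{\mu_0},d_{\mu_1})\le9\sqrt T\,\delta/\tau .$$

*Proof.* See Appendix C. ∎

**Theorem 2 (Upper Bound).** *Let $\mathcal S$ have $n$ controllers, horizon $T$ and prescription length at most $\ell$, where $\ell\ge1$. Let $\delta>0$.*

*(a) $\Lambda(\mathcal S,\delta)\le6\,T^{3/4}\sqrt{n\ell\delta}$. This bound is achieved by control laws of the form $U^i_t=\hat g^i_t(Y^i_t,M^i_t,\Pi^i_t,R)$, where $\hat g^i_t$ and the common belief $\Pi^i_t$ are computed from controller $i$'s own model.*

*(b) If $\mathcal S$ has no common information, then $\Lambda(\mathcal S,\delta)\le3\sqrt{T\ell\delta}$.*

*Proof.* (a) Controller $i$ runs the regularized coordinator of $P^i$ on the observed common data and that coordinator's own past prescriptions. It applies the $i$th component of the output.

Compare this with the regularized coordinator of the true model, using the same seed and the same plant noise. The trajectories coincide unless one of the $n$ copies chooses differently along that coordinator's play. By (9) and Proposition 2, the loss is at most
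$$\tau T\ell+9n\sqrt T\,\delta/\tau .$$
Take $\tau=3T^{-1/4}\sqrt{n\delta/\ell}$. If this violates $\tau T\ell\le1$, the claimed bound exceeds $1$ and holds trivially.

(b) There are at most $e^{T\ell}$ control strategies. Attach an independent unit exponential $R_g$ to each. Controller $i$ uses its component of the strategy that minimizes $R_g\exp(J_{P^i}(g)/\tau)$.

For the true model, the minimizer has law $p(g)\propto e^{-J_P(g)/\tau}$. As in (9), its expected cost is at most $J^*_P+\tau T\ell$. If it beats all other strategies by a factor greater than $e^{2\delta/\tau}$, then every controller selects it. This has probability
$$\sum_g\frac{p(g)}{p(g)+e^{2\delta/\tau}(1-p(g))}\ge e^{-2\delta/\tau}\ge1-\frac{2\delta}\tau .$$
The loss is at most $\tau T\ell+2\delta/\tau$. Optimizing over $\tau>0$ gives $\sqrt{8T\ell\delta}$. ∎

The loss never exceeds $1$. Hence Theorems 1 and 2 match up to absolute constants whenever $n\ge2$ and $\ell\ge200n$.

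### A. Comparison with the Designer's Approach

The rule in part (b) selects a complete strategy in advance, in the manner of the designer's approach discussed in [1]. It can be used in any system, with $T\ell$ replaced by the logarithm of the number of strategies. That logarithm grows with the number of common histories, which can be exponential in $T$.

The coordinator removes this dependence: part (a) involves neither the number of states nor the number of common histories. Theorem 1 shows that no method can improve the remaining dependence on the prescription length.

## V. Discussion and Conclusions

A team with partial history sharing has the same optimal cost as its coordinator's POMDP, but it can be far more sensitive to errors in the model. For $n\ge2$ and $\ell\ge200n$, to guarantee a sufficiently small loss $\varepsilon$ in every system, an accuracy of order
$$\frac{\varepsilon^2}{n\,\ell\,T^{3/2}}$$
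is necessary and sufficient. A physical coordinator would need only accuracy $\varepsilon/2$.

Prescriptions enter [1] as a device for obtaining a dynamic program. Our bounds show that their length is also an intrinsic measure of how hard it is to coordinate, even when each action has a bounded number of bits. Common information raises the worst-case loss by a factor of order $T^{1/4}\sqrt n$ for small $\delta$. This does not mean that sharing is harmful, since each loss is measured against the optimum for its own information structure.

The lower bound has limits. It is a worst case over systems and does not give the exact rate for each sharing protocol. Its state space is exponential in $T$ and $n$, and its constant is very small. The rate for compactly described plants, and the benefit of a short exchange of messages before the run, are not settled here.

## Appendix A: Proof of Lemma 1

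*The case $|\mathcal B|=1$.* Give all nodes at level $t$ the same value $\theta_t$, where $\theta_1,\dots,\theta_T$ are independent uniform signs. Obtain $\theta'$ by flipping the sign at a uniformly chosen level $t^*$. Then $\|\theta-\theta'\|=2/T$ and $G^*_\theta=1$. By symmetry between $\theta$ and $\theta'$,
$$\mathbb E\,G_\theta(a^\theta)=\mathbb E\big[\theta_{t^*}a^\theta_{t^*}\big]=\tfrac12\mathbb E\big[\theta_{t^*}(a^\theta_{t^*}-a^{\theta'}_{t^*})\big]\le\mathbb P(a^\theta\ne a^{\theta'}),$$
which implies (H3).

*The case $|\mathcal B|=256T^2$.* Let $\eta=\arcsin(1/T)$. At each node $v$, independently draw a uniform angle $\varphi_v$ and a uniform sign $\omega_v$. Put
$$\theta_v=\cos(\varphi_v-\omega_v\eta),\qquad\tilde\theta_v=\cos(\varphi_v+\omega_v\eta),\qquad W_v=\tfrac T2(\theta_v-\tilde\theta_v)=\omega_v\sin\varphi_v .$$
The pair $(\theta_v,\tilde\theta_v)$ is exchangeable and $|W_v|\le1$. The angle $\varphi_v-\omega_v\eta$ is uniform modulo $2\pi$ and independent of $\omega_v$. Hence $\mathbb E[\tilde\theta_v\mid\theta_v]=\theta_v\cos2\eta$, which gives $\mathbb E[W_v\mid\theta_v]=\theta_v/T$. So
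$$W_v=\theta_v/T+\xi_v,\tag{10}$$
where, given the whole table $\theta$, the $\xi_v$ are independent and centered, with variance at most $1$.

Define $\theta'$ level by level. For $v=(b_{1:t},u_{1:t-1})$, write $v_k=(b_{1:k},u_{1:k-1})$. Call $v$ *active* if
$$\Big|\frac T2\sum_{k\le t'}(\theta_{v_k}-\theta'_{v_k})u_k\Big|\le1+4\sqrt T\quad\text{for all }t'<t .$$
Set $\theta'_v=\tilde\theta_v$ if $v$ is active, and $\theta'_v=\theta_v$ otherwise.

Activity depends only on earlier levels, does not depend on $b_t$, and is unchanged when the two tables are swapped. By induction on the level, $(\theta,\theta')$ is exchangeable.

*(H1).* Along any path, the displayed sum moves in steps of size at most $1$. It stops changing once it exceeds the threshold in absolute value. Therefore
$$\|\theta-\theta'\|\le\frac{2(2+4\sqrt T)}{T^2}\le12\,T^{-3/2}.$$

*(H2).* Consider the plan that plays the sign of $\theta$ at the current node. That node is independent of the entries at its own level, so the plan has expected gain $\mathbb E|\theta_v|=2/\pi>\frac12$.

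*(H3).* Let $U=a^\theta(B)$, $U'=a^{\theta'}(B)$ and $p=\mathbb P(U\ne U')$. From now on, $v_t=(B_{1:t},U_{1:t-1})$. Let $E_t$ be the event that $U_{1:t-1}=U'_{1:t-1}$ and $v_t$ is active. The events $E_t\cap\{U_t\ne U'_t\}$ are disjoint, so
$$p\ge\sum_t\tfrac12\mathbb E\big[\mathbf 1_{E_t}(U_t-U'_t)W_{v_t}\big]=\sum_t\mathbb E\big[\mathbf 1_{E_t}U_tW_{v_t}\big].\tag{11}$$
For the equality, swap the tables. This preserves $E_t$ and exchanges $U$ with $U'$. On $E_t$, it also preserves $v_t$ and negates $W_{v_t}=\frac T2(\theta_{v_t}-\theta'_{v_t})$.

Substitute (10) into (11), and consider first the terms containing $\xi$. The event $E_t$ does not depend on $B_t$. Averaging $U_t\xi_{v_t}$ over $B_t$ gives a mean of $|\mathcal B|$ terms. Given $(\theta,B_{1:t-1})$, these terms are independent and centered, with variance at most $1$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[\mathbf 1_{E_t}U_t\xi_{v_t}]\big|\le|\mathcal B|^{-1/2}=\frac1{16T}.$$

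Next, if some $v_t$ is inactive, then some partial sum of the $U_kW_{v_k}$ exceeds $1+4\sqrt T$ in absolute value. By (10), the corresponding sum of the $U_k\xi_{v_k}$ exceeds $4\sqrt T$ in absolute value. Given $(\theta,B)$, the nodes $v_k$ and signs $U_k$ are fixed, so Kolmogorov's maximal inequality bounds the probability of this by $\frac1{16}$. Hence $\mathbb P(E_t^c)\le p+\frac1{16}$, and
$$\frac1T\sum_t\mathbb E\big[\mathbf 1_{E_t}U_t\theta_{v_t}\big]\ge\mathbb E\,G_\theta(a^\theta)-p-\frac1{16}.$$
Now (11) gives $p\ge\mathbb E\,G_\theta(a^\theta)-p-\frac18$, which is (H3). ∎

## Appendix B: Proof of Lemma 2

Take $16$ independent uniform partitions of $[m]$ into blocks of size $32$, and list all the blocks as checks. For $F\subset[m]$, let $\partial F$ be the set of listed checks that meet $F$. We claim that, with positive probability,
$$|\partial F|\ge14|F|\quad\text{whenever }|F|\le\beta m.\tag{12}$$

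Fix $F$ of size $k$, where $1\le k\le\beta m$. Place its elements one at a time into random free positions of each partition. Each of the $16k$ placements lands in an already used block with conditional probability at most $32k/(m-k)\le64k/m$. Failure of (12) requires more than $2k$ such placements. So the probability of any failure is at most
$$\sum_{1\le k\le\beta m}\Big(\frac{em}k\Big)^k2^{16k}\Big(\frac{64k}m\Big)^{2k}\le\sum_{k\ge1}\Big(\frac e{16}\Big)^k<1 .$$
Fix checks that satisfy (12).

(a) The words that violate no check form a binary linear code of dimension at least $m/2$. Take for $I$ the positions of $m/2$ independent columns of a generator matrix.

(b) Start with $D=\emptyset$. While some $j\notin D$ has at least six of its checks in $S\cup\partial D$, add the least such $j$ to $D$. Let $\overline S$ be the final set.

Each addition enlarges $S\cup\partial D$ by at most $10$. As long as $|D|\le\beta m$, (12) gives $14|D|\le|S|+10|D|$, that is, $|D|\le|S|/4$. There are three cases.

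- If $S$ is empty, so is $\overline S$.
- If $1\le|S|\le\beta m$, then $|D|$ never reaches $|S|$.
- If $|S|>\beta m$, then $|\overline S|\le m<|S|/\beta$.

In each case $|\overline S|\le|S|/\beta$.

Let $F$ be the set where $x$ and $x'$ differ, and suppose that $F_0=F\setminus(\overline S\cup\overline{S'})$ is nonempty. By (12), the number of checks that meet $F_0$ exactly once is at least $2|\partial F_0|-16|F_0|\ge12|F_0|$. So some $j\in F_0$ lies in at least $12$ such checks.

At most five of these belong to $S\cup\partial\overline S$, and at most five to $S'\cup\partial\overline{S'}$. Any remaining one is violated by neither word and meets $F$ only in $j$. This is impossible, because the products of $x$ and $x'$ over that check have opposite signs. ∎

## Appendix C: Proof of Proposition 2

*1) One decision.* Let $p,p'$ be positive distributions sampled with the same exponential variables. Both select $\gamma$ with probability
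$$\Big(\sum_{\gamma'}\max\Big\{\frac{p(\gamma')}{p(\gamma)},\frac{p'(\gamma')}{p'(\gamma)}\Big\}\Big)^{-1}\ge\frac{\min\{p(\gamma),p'(\gamma)\}}{1+\mathrm{TV}(p,p')}.$$
Summing over $\gamma$, they disagree with probability at most $2\,\mathrm{TV}(p,p')=\|p-p'\|_1$.

*2) Interpolation.* Let $\nu=\mu_1-\mu_0$ and $\mu_s=\mu_0+s\nu$ for $s\in[0,1]$. Both $\nu$ and $\mu_s$ satisfy (6). Define $p^s_h$ and $d_s=d_{\mu_s}$ by (7) and (8). Let $w_s(h)=\mathbb P(h\sim d_s)$, the product of the prescription probabilities along $h$.

Put $f(s)=\mathbb E\,\rho_{\mu_s}(d_s,d_1)$. Then $f(1)=0$, and we must bound $f(0)$. Replacing $\mu_s$ by $\mu_{s'}$ changes $\rho$ by at most $|s-s'|\delta$. Also, the seed variables at different times are independent. The triangle inequality and Step 1 give
$$|f(s')-f(s)|\le|s-s'|\,\delta+\sum_{h\in\mathcal H}w_s(h)\mu_s(h)\,\|p^{s'}_h-p^s_h\|_1 .\tag{13}$$

The values (7) are continuous in $s$, so $p^s_h$ is continuous wherever $\mu_s(h)>0$. By (13), $f$ is continuous on $[0,1]$. On $(0,1)$, the set of histories with $\mu_s(h)=0$ is constant, $\nu$ vanishes on it, and the values and distributions are smooth in $s$.

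Fix $s\in(0,1)$, drop it from the notation, and denote derivatives in $s$ by a dot. It suffices to prove
$$\sum_{h\in\mathcal H}w(h)\mu(h)\|\dot p_h\|_1\le8\sqrt T\,\delta/\tau .\tag{14}$$
Indeed, since $\tau\le1$, (13) and (14) bound the Dini derivatives of $f$ on $(0,1)$ by $9\sqrt T\delta/\tau$ in absolute value. A continuous function with this property is Lipschitz with the same constant.

*3) A martingale and a bound on it.* Differentiating (7) at its minimizer gives
$$\dot V(h)=\sum_\gamma p_h(\gamma)\dot V(h\gamma)+\tau\nu(h)\kappa(p_h).$$
Let $\bar\kappa(h)$ be the sum of $\kappa(p_{h'})$ over the histories $h'$ that strictly precede $h$. Define
$$\Phi(h)=\dot V(h)+\tau\nu(h)\bar\kappa(h),\qquad\Phi(h\gamma)=\sum_o\Phi(h\gamma o).$$
By (6), $\Phi(h\gamma)=\dot V(h\gamma)+\tau\nu(h)\big(\bar\kappa(h)+\kappa(p_h)\big)$. It follows that
$$\Phi(h)=\sum_\gamma p_h(\gamma)\Phi(h\gamma).\tag{15}$$
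It also follows that $\Phi(h\gamma)$ and $\dot V(h\gamma)$ have the same standard deviation under $p_h$. Call it $\operatorname{sd}(h)$.

Set $N(h)=|\nu(h)|$ at the leaves, and $N(h)=\max_\gamma\sum_oN(h\gamma o)$ elsewhere. At the leaves, $|\Phi|\le(1+\tau T\ell)|\nu|\le2N$. Backward induction using (6) and (15) gives $|\nu|\le N$ and $|\Phi|\le2N$ at every history.

The sum $\sum_{h\in\mathcal H_t}w(h)N(h)$ is nonincreasing in $t$. At $t=1$ it equals $\max_d\sum_{\text{leaves }h\sim d}|\nu(h)|$. This is at most $2\delta$, because the leaf is generated from the trajectory in the same way under both models. Thus
$$\sum_{h\in\mathcal H_t}w(h)N(h)\le2\delta\qquad(1\le t\le T+1).\tag{16}$$

*4) The variation of the martingale.* Let $\Sigma_t=\sum_{h\in\mathcal H_t}w(h)\Phi(h)^2/N(h)$, with $0/0=0$. The Cauchy–Schwarz inequality and the definition of $N$ give
$$\sum_o\frac{\Phi(h\gamma o)^2}{N(h\gamma o)}\ge\frac{\Phi(h\gamma)^2}{N(h)}.$$
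Averaging over $\gamma$ and using (15),
$$\Sigma_{t+1}-\Sigma_t\ge\sum_{h\in\mathcal H_t}w(h)\frac{\operatorname{sd}(h)^2}{N(h)}.$$
We have $\Sigma_1\ge0$, and $\Sigma_{T+1}\le8\delta$ by (16). Sum over $t$, and apply Cauchy–Schwarz together with (16):
$$\sum_{h\in\mathcal H}w(h)\operatorname{sd}(h)\le\sqrt{8\delta}\,\sqrt{2T\delta}=4\sqrt T\,\delta.\tag{17}$$

*5) Conclusion.* For $\mu(h)>0$, let $y(\gamma)=V(h\gamma)/(\tau\mu(h))$, so that $p_h\propto e^{-y}$. Then
$$\dot p_h=-p_h\,(\dot y-\mathbb E_{p_h}\dot y),\qquad\mu(h)\,\dot y(\gamma)=\dot V(h\gamma)/\tau-\nu(h)\,y(\gamma).$$
Up to an additive constant, $y$ equals $\ln(1/p_h)$, which is nonnegative and has mean at most $\ell$. Hence $\mathbb E_{p_h}|y-\mathbb E_{p_h}y|\le2\ell$, and
$$\mu(h)\|\dot p_h\|_1\le\operatorname{sd}(h)/\tau+2\ell N(h).$$
By (16) and (17), the left side of (14) is at most $4\sqrt T\delta/\tau+4T\ell\delta$. Since $T\ell\le1/\tau$, this proves (14). ∎
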